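\documentclass[envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\MP}{\mathsf{MeanPayoff}}
\begin{document}

\title{On Memoryless Weighted Averages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sequence of coefficients with nonzero partial sums defines a payoff for games on finite graphs, namely the lower limit of the weighted averages of the rewards. Chatterjee, Doyen and Singh studied when both players have memoryless optimal strategies for this payoff in every game. If the coefficients have a convergent sum, this happens only for the discounted sum. If they are bounded and their sum diverges, it happens only if the payoff equals the mean payoff on ultimately periodic words.

We prove both results in about one page, using only one-player graphs with two cycles. The converse of the second result, which they also state, is false. We give a counterexample and the exact condition that replaces it. Without boundedness, just one more payoff appears on ultimately periodic words: the least reward that occurs infinitely often.
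\end{abstract}

\section{Introduction}

In a quantitative game on a graph, two players build an infinite path, and a payoff function turns the rewards along that path into a number. Player~1 wants this number to be large and player~2 wants it to be small. For the discounted sum~\cite{Sha53} and the mean payoff~\cite{EM79,ZP96}, each player can play optimally while looking only at the current state. We call a payoff with this property \emph{memoryless}.

Both examples have the form
\[
\phi(w_0w_1\dots)=\liminf_{n\to\infty}\frac{\sum_{i<n}c_iw_i}{\sum_{i<n}c_i},
\]
where $(c_i)$ is a real sequence with nonzero partial sums. The main theorem of Chatterjee, Doyen and Singh~\cite{CDS11} singles them out within this family. It has two parts.
\begin{enumerate}
\item If $\sum c_i$ converges, then $\phi$ is memoryless exactly when it is a discounted sum (Theorem~\ref{thm:disc}).
\item If $(c_i)$ is bounded, $\sum|c_i|=\infty$ and $\phi$ is memoryless, then $\phi$ equals the mean payoff on ultimately periodic words. Hence the two payoffs have the same values and the same memoryless optimal strategies (Theorem~\ref{thm:mean}).
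\end{enumerate}

We derive both parts from one observation: a path that mixes two cycles has a payoff between the payoffs of the two cycles. This first forces the partial sums either to converge or to tend to infinity in absolute value. In the first case, mixing the cycles $0$ and $(-t,1)$ shows that the sign of $c_{i+1}-tc_i$ cannot change with $i$, so the sequence is geometric. In the second case, mixing a cycle with a constant loop shows that prefixes are irrelevant, and mixing a cycle with its negative identifies its payoff.

One correction is needed. Theorem~4.1 of~\cite{CDS11} (we follow the arXiv version) states part~2 as an equivalence. The reverse implication is false, as Example~\ref{ex} shows, and Proposition~\ref{prop} gives the correct equivalence. Finally, we address the unbounded case, which is left open in~\cite{CDS11}: on ultimately periodic words, a memoryless weighted average with divergent sum is either the mean payoff or the lower limit of the rewards (Theorem~\ref{thm:unb}). The proofs of parts~1 and~2 do not use these additions.

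To our knowledge, the only earlier proof of the theorem is the one in~\cite{CDS11}. We reuse four of its ideas: testing eventually constant words, approximating the discount factor by rationals, averaging over rotations, and choosing cycles greedily block by block. We no longer need the monotonicity lemma that it imports from~\cite{GZ05}, a separate proof that the coefficients are nonnegative, the sums of the even and odd coefficients, or the games with $k$ cycles that compute the weight of each residue class modulo $k$. The two-cycle observation is a special case of the selectivity condition of Gimbert and Zielonka~\cite{GZ05}, and instances of it appear in~\cite{CDS11}. Graphs made of cycles through one state are also used to characterize parity conditions~\cite{CN06,BL26}. The condition in Proposition~\ref{prop} is of the same kind as strong regularity in summability theory~\cite{Lor48} and vanishing impatience in dynamic programming~\cite{Ren14}.

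\section{Definitions}

\noindent{\bf Game graphs and strategies.}
A \emph{game graph} is a finite directed graph with a rational reward on each edge. Every state belongs to one of the two players and has an outgoing edge. A \emph{play} is an infinite path from a given initial state, in which the owner of the current state picks the next edge. A \emph{strategy} makes these choices as a function of the history, and it is \emph{memoryless} if it depends only on the current state. A strategy is \emph{optimal} if no other strategy of the same player has a better worst-case payoff. A payoff function is \emph{memoryless} if both players have memoryless optimal strategies in every game graph, from every initial state.

\smallskip\noindent{\bf Words.}
We identify a play with its word of rewards. For a nonempty finite word $u$, let $\mu(u)$ be the mean of its letters. A word $xu^\omega$ with $x$ finite is called \emph{regular}. The mean payoff is $\MP(w)=\liminf_n\frac1n\sum_{i<n}w_i$, so $\MP(xu^\omega)=\mu(u)$. Sums of words, and expressions such as $-u$ and $u-t$, are taken letter by letter.

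\smallskip\noindent{\bf Weighted averages.}
Throughout, $(c_i)_{i\ge0}$ is a real sequence such that $d_n=\sum_{i<n}c_i$ is nonzero for all $n\ge1$. We put
\[
A_n(w)=\frac1{d_n}\sum_{i<n}c_iw_i,\qquad
\phi(w)=\liminf_{n\to\infty}A_n(w)\in[-\infty,+\infty].
\]
Each $A_n$ is linear, and for rational $t$ we have $\phi(t^\omega)=t$ and $\phi(w-t)=\phi(w)-t$. Multiplying $(c_i)$ by a nonzero constant does not change $\phi$. The variant with $\limsup$ is $w\mapsto-\phi(-w)$, so it reduces to $\phi$ by negating the rewards and exchanging the players.

\begin{lemma}[Two cycles]\label{lem:two}
Let $\phi$ be memoryless, and let $u,v$ be nonempty finite words. If $w$ is an infinite concatenation of copies of $u$ and $v$, then $\phi(w)$ lies in the closed interval between $\phi(u^\omega)$ and $\phi(v^\omega)$.
\end{lemma}

\begin{proof}
Take two cycles, labelled $u$ and $v$, that share only the initial state.\footnote{If $u$ and $v$ are both single letters, this graph has parallel loops, as do the graphs $G_1$ and $G_3$ of~\cite{CDS11}. Sections~\ref{sec:conv} and~\ref{sec:bdd} can avoid them. In Lemma~\ref{lem:dich}, use a loop of reward $a$ with an exit edge of reward $0$ to a loop of reward $0$. In Lemmas~\ref{lem:prefix} and~\ref{lem:mean}, replace $u$ by $uu$.} Then $w$ is a play, and memoryless strategies produce only $u^\omega$ and $v^\omega$. Giving all states to player~1 yields the upper bound, and giving them to player~2 yields the lower bound.
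\qed
\end{proof}

\section{Weights with a Converging Sum}\label{sec:conv}

\begin{theorem}\label{thm:disc}
Suppose that $\sum c_i$ converges to a real number. Then $\phi$ is memoryless if and only if there is $0\le\lambda<1$ such that $c_{i+1}=\lambda c_i$ for all $i\ge0$.
\end{theorem}

The next lemma does not assume convergence, and it serves in Section~\ref{sec:div} as well.

\begin{lemma}\label{lem:dich}
If $\phi$ is memoryless and $c_0=1$, then either $|d_n|\to\infty$, or $d_n$ converges to a real number $D\ge1$.
\end{lemma}

\begin{proof}
Let $k\ge1$ and $a=\pm1$. Lemma~\ref{lem:two}, applied to the letters $a$ and $0$, gives
\[
\liminf_{n}\,a\,d_k/d_n=\phi(a^k0^\omega)\ge\min(a,0).
\]
Thus $0\le\liminf_n d_k/d_n\le\limsup_n d_k/d_n\le1$. Suppose that $|d_n|\not\to\infty$, and let $D$ be any finite limit point of $(d_n)$. Since $d_1=1$, the case $k=1$ gives $D\ge1$. The general case then gives $0\le d_k\le D$ for all $k$. So $(d_n)$ is bounded and each of its limit points is an upper bound for it. Hence it converges.
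\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:disc}]
Let $\phi$ be memoryless. Rescale so that $c_0=1$, and put $\lambda=c_1$. By Lemma~\ref{lem:dich}, $d_n\to D\ge1$. Fix a rational $t$, and let $u$ be the two-letter word $(-t,1)$. By Lemma~\ref{lem:two}, the numbers
\[
\phi(0^i\,u\,0^\omega)=\frac{c_{i+1}-tc_i}{D}\qquad(i\ge0)
\]
all lie between $0$ and $\phi(u^\omega)$, so no two of them have opposite signs. The first one is $(\lambda-t)/D$. Therefore, for every $i$, we have $c_{i+1}\ge tc_i$ when $t<\lambda$, and $c_{i+1}\le tc_i$ when $t>\lambda$. Letting $t\to\lambda$ gives $c_{i+1}=\lambda c_i$. Convergence forces $|\lambda|<1$, and $1/(1-\lambda)=D\ge1$ forces $\lambda\ge0$.

Conversely, such a sequence defines the discounted sum $(1-\lambda)\sum_i\lambda^iw_i$. This payoff is memoryless by Shapley's theorem~\cite{Sha53,ZP96}, and trivially so when $\lambda=0$.
\qed
\end{proof}

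\section{Weights with a Diverging Sum}\label{sec:div}

\subsection{Bounded coefficients}\label{sec:bdd}

\begin{theorem}\label{thm:mean}
Suppose that $(c_i)$ is bounded and $\sum|c_i|=\infty$. If $\phi$ is memoryless, then $\phi$ equals $\MP$ on regular words.
\end{theorem}

\paragraph{Remark.}
The two payoffs then have the same values and the same memoryless optimal strategies. Indeed, fixing a memoryless strategy leaves a one-player game. In that game the opponent has a memoryless best reply, for $\phi$ by assumption and for $\MP$ by~\cite{EM79,ZP96}. Two memoryless strategies produce a regular word. So each memoryless strategy has the same worst case under both payoffs.
\smallskip

We first remove the prefix of a regular word, and then evaluate its cycle.

\begin{lemma}\label{lem:prefix}
If $\phi$ is memoryless and $|d_n|\to\infty$, then $\phi(xu^\omega)=\phi(u^\omega)$ for all finite words $x$ and nonempty $u$.
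\end{lemma}

\begin{proof}
Overwriting finitely many letters changes $A_n$ by $O(1/|d_n|)$. So for every rational $t$ we have $\phi(xu^\omega)=\phi(t^{|x|}u^\omega)$, which lies between $t$ and $\phi(u^\omega)$ by Lemma~\ref{lem:two}. Let $t$ tend to $\phi(u^\omega)$.
\qed
\end{proof}

\begin{lemma}\label{lem:mean}
If $\phi$ is memoryless, $|d_n|\to\infty$ and $c_n/d_{n+1}\to0$, then $\phi(u^\omega)=\mu(u)$ for every nonempty finite word $u$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $k=|u|$. The $k$ shifts of $u^\omega$ all have payoff $\phi(u^\omega)$ by Lemma~\ref{lem:prefix}, and their average is the constant word $\mu(u)^\omega$. So for each $n$, one of them has $A_n\le\mu(u)$. The same shift does so for infinitely many $n$, whence $\phi(u^\omega)\le\mu(u)$.

\emph{Lower bound.} We have $d_n/d_{n+1}=1-c_n/d_{n+1}\to1$. Hence $c_{n-j}/d_n\to0$ for each fixed $j\ge1$, and $d_n$ eventually has constant sign. Negating $(c_i)$ if necessary, assume $d_n\to+\infty$.

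Take a rational $t<\mu(u)$ and put $v=u-t$. Build a word $w$ from blocks $v$ and $-v$, choosing each sign so that the block contributes a nonnegative amount to $\sum c_iw_i$. An unfinished block contributes $o(d_n)$, so $\phi(w)\ge0$. On the other hand, the upper bound gives $\phi((-v)^\omega)\le t-\mu(u)<0$. Lemma~\ref{lem:two} now forces $\phi(v^\omega)\ge0$, that is, $\phi(u^\omega)\ge t$. Let $t$ tend to $\mu(u)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mean}]
If $(d_n)$ converged, Theorem~\ref{thm:disc} would give $\sum|c_i|<\infty$. So $|d_n|\to\infty$ by Lemma~\ref{lem:dich}, and $c_n/d_{n+1}\to0$ by boundedness. Lemmas~\ref{lem:prefix} and~\ref{lem:mean} give $\phi(xu^\omega)=\mu(u)$.
\qed
\end{proof}

This completes the proof of the main theorem. We turn to the converse of Theorem~\ref{thm:mean}. The mean payoff itself is memoryless, but agreeing with it on regular words is not enough.

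\begin{example}\label{ex}
Let $\varepsilon_i=(-1)^{i+\lfloor\sqrt i\rfloor}$ and $c_i=2+\varepsilon_i\in\{1,3\}$. If $w$ is regular, then so is the word $((-1)^iw_i)_i$. Call its mean payoff $\alpha$. The terms $\varepsilon_iw_i$ with $m^2\le i<(m+1)^2$ add up to $(-1)^m(2m+1)\alpha+O(1)$. Since $\sum_{m<M}(-1)^m(2m+1)=\pm M$, we obtain $\sum_{i<n}\varepsilon_iw_i=O(\sqrt n)$. The case $w=1^\omega$ gives $d_n=2n+O(\sqrt n)$, and it follows that $\phi=\MP$ on regular words.

Now let $w$ be the concatenation of the blocks $(\varepsilon_{2j},-\varepsilon_{2j})$ for $j\ge0$. Its partial sums are bounded, and $w_i=\varepsilon_i$ unless $i$ is an odd square. So $\sum_{i<n}c_iw_i=n+O(\sqrt n)$ and $\phi(w)=\frac12$. But $w$ mixes the cycles $(1,-1)$ and $(-1,1)$, which both have payoff $0$. By Lemma~\ref{lem:two}, $\phi$ is not memoryless.
\end{example}

The correct condition is that the negative part and the variation of the coefficients are negligible. We write $z^-=\max(-z,0)$.

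\begin{proposition}\label{prop}
Suppose that $(c_i)$ is bounded and $\sum|c_i|=\infty$. Then $\phi$ is memoryless if and only if, possibly after negating $(c_i)$,
\begin{equation}\label{eq}
d_n\to+\infty\qquad\text{and}\qquad\sum_{i<n}\bigl(c_i^-+|c_{i+1}-c_i|\bigr)=o(d_n).
\end{equation}
\end{proposition}

\begin{proof}
Let $\phi$ be memoryless. As above, we may assume $d_n\to+\infty$. Let $u=(a,b)$ be one of $(1,0)$, $(1,-1)$, $(-1,1)$, so that $\phi(u^\omega)\ge0$ by Theorem~\ref{thm:mean}. Fix a parity. Let $w$ have a copy of $u$ starting at each position $i$ of that parity with $ac_i+bc_{i+1}<0$, and zeros elsewhere. Lemma~\ref{lem:two} gives $\phi(w)\ge0$. This says that the sum of $(ac_i+bc_{i+1})^-$ over the positions $i<n$ of that parity is $o(d_n)$. Adding these six estimates gives~\eqref{eq}.

Conversely, assume~\eqref{eq}, and fix a game graph and an initial state. By~\cite{EM79,ZP96}, there are a number $\nu$ and memoryless strategies $\sigma$ and $\pi$, for players~1 and~2, which ensure $\MP\ge\nu$ and $\MP\le\nu$ respectively. Let $w$ be a play consistent with $\sigma$. Every cycle reachable under $\sigma$ has mean at least $\nu$, since player~2 could otherwise repeat it forever. A finite path splits into cycles and a simple path, so the sums of $w_i-\nu$ over intervals are bounded below.

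We use the standard energy level $h_0=0$, $h_{i+1}=\min(0,h_i+w_i-\nu)$. Each $h_i$ is nonpositive and is a sum over a possibly empty interval, so $(h_i)$ is bounded. Thus $r_i=w_i-\nu-(h_{i+1}-h_i)$ is bounded and nonnegative. Summation by parts and~\eqref{eq} give
\[
\sum_{i<n}c_i(w_i-\nu)=\sum_{i<n}c_ir_i+\sum_{i<n}(c_i-c_{i+1})h_{i+1}+c_nh_n\ge-o(d_n).
\]
So $\phi(w)\ge\nu$. If $w$ is consistent with $\pi$, the same estimate for $-w$ and $-\nu$ gives $\limsup_nA_n(w)\le\nu$. Hence $\sigma$ and $\pi$ are optimal for $\phi$.
\qed
\end{proof}

In particular, the equivalence stated in~\cite{CDS11} for ultimately periodic coefficients is correct.

\begin{corollary}
If $(c_i)$ is ultimately periodic and $\sum|c_i|=\infty$, then $\phi$ is memoryless if and only if it equals $\MP$ on all plays.
\end{corollary}

\begin{proof}
Here $d_n=O(n)$, so~\eqref{eq} forces $(c_i)$ to be eventually constant. The constant is nonzero, so $\phi=\MP$ on plays. The converse holds because $\MP$ is memoryless.
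\qed
\end{proof}

\subsection{Unbounded coefficients}

Boundedness entered the proof of Theorem~\ref{thm:mean} only through the condition $c_n/d_{n+1}\to0$. Some such condition is needed. For $c_n=n!$ we have $A_{n+1}(w)-w_n\to0$ on every play, so $\phi(w)=\liminf_nw_n$. This payoff is memoryless, because it takes finitely many values in each game and each threshold defines a co-B\"uchi condition~\cite{GTW02}. On regular words there is no further possibility.

\begin{theorem}\label{thm:unb}
Suppose that $\phi$ is memoryless and that $\sum c_i$ does not converge to a real number. If $c_n/d_{n+1}\to0$, then $\phi$ equals $\MP$ on regular words. Otherwise, $\phi(xu^\omega)=\min_ju_j$ for every regular word $xu^\omega$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dich}, $|d_n|\to\infty$. So Lemma~\ref{lem:prefix} lets us drop $x$, and Lemma~\ref{lem:mean} settles the first case. In the second case, let $\rho\in[-\infty,+\infty]$ be a nonzero limit point of $c_n/d_{n+1}$.

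Let $v$ be a finite word with $v_0\ne0$ and $\phi(v^\omega)\ge0$. Let $w$ consist of disjoint copies of $v$ starting at positions $n_1<n_2<\cdots$, and zeros elsewhere. Choose these positions so that $c_{n_j}/d_{n_j+1}\to\rho$, and so that the first $j-1$ copies contribute at most $1/j$ in absolute value to $A_{n_j+1}(w)$. This is possible because $|d_n|\to\infty$. Then $A_{n_j+1}(w)\to v_0\rho$, while $\phi(w)\ge0$ by Lemma~\ref{lem:two}. Hence $v_0\rho>0$. Taking $v=1$ shows that $\rho>0$, so $\phi(v^\omega)\ge0$ always implies $v_0\ge0$.

Applying this to $v=u-t$ for every rational $t\le\phi(u^\omega)$ gives $\phi(u^\omega)\le u_0$. By Lemma~\ref{lem:prefix} we may rotate $u$, so $\phi(u^\omega)\le\min_ju_j$. Conversely, $u^\omega-\min_ju_j$ is a nonnegative linear combination of finitely many words over $\{0,1\}$. Each of these has nonnegative payoff by Lemma~\ref{lem:two}, so $\phi(u^\omega)\ge\min_ju_j$.
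\qed
\end{proof}

Theorem~\ref{thm:unb} determines which payoffs can arise on regular words. It is a necessary condition only, and we do not give an analogue of Proposition~\ref{prop} for unbounded coefficients.

\begin{thebibliography}{10}

\bibitem{BL26}
R.~Berthon and S.~Le~Roux.
Positional determinacy with colored vertices: a 1-to-2-player lift.
In \emph{Proc. of CONCUR}, 2026. arXiv:2607.07415.

\bibitem{CDS11}
K.~Chatterjee, L.~Doyen, and R.~Singh.
On memoryless quantitative objectives.
In \emph{Proc. of FCT}, LNCS 6914, pages 148--159. Springer, 2011. arXiv:1104.3211.

\bibitem{CN06}
T.~Colcombet and D.~Niwi\'nski.
On the positional determinacy of edge-labeled games.
\emph{Theor. Comput. Sci.}, 352:190--196, 2006.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski.
Positional strategies for mean payoff games.
\emph{Int. J. Game Theory}, 8(2):109--113, 1979.

\bibitem{GZ05}
H.~Gimbert and W.~Zielonka.
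Games where you can play optimally without any memory.
In \emph{Proc. of CONCUR}, pages 428--442. Springer, 2005.

\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors.
\emph{Automata, Logics, and Infinite Games}. LNCS 2500. Springer, 2002.

\bibitem{Lor48}
G.~G. Lorentz.
A contribution to the theory of divergent sequences.
\emph{Acta Math.}, 80:167--190, 1948.

\bibitem{Ren14}
J.~Renault.
General limit value in dynamic programming.
\emph{J. Dynamics and Games}, 1(3):471--484, 2014.

\bibitem{Sha53}
L.~S. Shapley.
Stochastic games.
\emph{Proc. Nat. Acad. Sci. USA}, 39:1095--1100, 1953.

\bibitem{ZP96}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs.
\emph{Theor. Comput. Sci.}, 158:343--359, 1996.

\end{thebibliography}

\end{document}
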